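# Which ensemble size has the best guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error rate of a majority vote is commonly bounded by a constant multiple of $2\bar L-\bar D$, where $\bar L$ is the average error rate of the classifiers and $\bar D$ is their disagreement. For many classes, the known constants are about $2$ under a competence assumption and about $4/3$ under a conjectured polarization law. We ask which number of independently trained classifiers gives the best constant when nothing is assumed. (1) The answer is eight. For every ensemble and every number of classes, the majority vote of eight classifiers has expected error at most $\frac{7^6 5^5}{6^{11}}(2\bar L-\bar D)$. This constant, $1.01338\ldots$, is sharp, and every other size has a larger one. (2) No other way of combining eight classifiers has a smaller constant. (3) Larger ensembles can do better under a different rule. For all large $N$, we find the best constant over all rules exactly. It equals $1+(1+o(1))/(2N^2)$.

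## 1 Introduction

A deep ensemble [LPB17] is built by running a randomized training procedure several times and combining the resulting classifiers. Each run is expensive, so it is useful to know in advance what a given number of runs will deliver. Two statistics can be estimated from very few runs: the average error rate $\bar L$ and the disagreement $\bar D$.

Kim, Hodgkinson, Theisen and Mahoney [KHTM24] bound the majority vote error rate by a multiple of $2\bar L-\bar D$. The multiple is governed by the *polarization* of the ensemble, which they conjecture to be below $4/3$ for interpolating networks. Polarization is large when slightly more than half of the classifiers err on many points. A large vote is wrong on almost all such points, whereas a small vote is right on nearly half of them. A very small vote, however, fails to remove scattered errors. This suggests a question: **can a well-chosen ensemble size replace the assumption on polarization, and which size is best?**

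Our contributions are the following.

(i) We prove that **eight is the unique best size** for the majority vote, and we find its sharp constant (Theorem 1). With five or more classes, this unconditional constant is smaller than the one supplied by the polarization conjecture. We also find the sharp constant for five classifiers, a common size in practice.

(ii) We analyze the **pair rule**, which follows a random pair of agreeing classifiers. When $\bar D\ge\bar L$, its limiting guarantee is the best possible function of $\bar L$ and $\bar D$ (Theorem 2).

(iii) We determine the **best constant over all aggregation rules** for $N=5$, for $N=8$, and for all sufficiently large $N$ (Theorem 3).

Section 2 sets up notation and reviews earlier bounds. Section 3 treats the majority vote, Section 4 treats general rules, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

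### 2.1 Notations

Let $(X,Y)\sim\mathcal D$, with labels in $[K]$. An *ensemble* is a distribution $\rho$ over classifiers $h:\mathcal X\to[K]$. For independent $h,h'\sim\rho$, set
$$\bar L=\mathbb P(h(X)\ne Y),\qquad \bar D=\mathbb P(h(X)\ne h'(X)).$$

Draw $h_1,\dots,h_N$ independently from $\rho$. Their *majority vote* returns the most frequent label among $h_1(x),\dots,h_N(x)$, with ties going to the tied label that appears first. We write $L_N$ for its error rate, averaged over the draw. By exchangeability, breaking ties uniformly at random gives the same $L_N$.

At a data point $(x,y)$, let $p_j=\mathbb P_\rho(h(x)=j)$, and let $w=1-p_y$ be the point-wise error rate. If $w>0$, let $r=(p_j/w)_{j\ne y}$ be the distribution of a wrong vote, and put $\sigma=\sum_j r_j^2$. If $w=0$, put $\sigma=0$. Then
$$2\bar L-\bar D=\mathbb E_{\mathcal D}\big[1-2p_y+\|p\|_2^2\big]=\mathbb E_{\mathcal D}\big[w^2(1+\sigma)\big].\tag{1}$$
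This is the ambiguity decomposition of the Brier score [KV95].

### 2.2 Bounds in terms of error and disagreement

Let $h^{\rm MV}_\rho(x)=\arg\max_j p_j$ be the vote of the whole ensemble. Several known bounds have the form
$$L(h^{\rm MV}_\rho)\le C\,(2\bar L-\bar D).\tag{2}$$
For two classes, [MLIS20] prove (2) with $C=2$. For $K$ classes, [TKY+23] obtain $C=2(K-1)/K$ under their competence condition. For tie-free ensembles, [KHTM24] obtain $C=\eta_\rho(K-1)/K$, where
$$\eta_\rho=\mathbb P_{\mathcal D}(w>1/2)\big/\mathbb E_{\mathcal D}[w^2]\in[0,4]$$
is the polarization. For an ensemble of $N$ members, they show that $(K-1)/K$ can be replaced by $N/(N+1)$. They also give refinements that use further information on the wrong labels.

Applied to the empirical distribution of $h_1,\dots,h_N$, whose expected disagreement is $(1-1/N)\bar D$, these results bound $L_N$. For $N=8$ and $K\ge5$, the resulting constant is at least $16/15$, even when $\eta=4/3$ is granted.

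It is known that $L_N$ need not decrease with $N$ [Bax21, MG23]. For two classes, votes of $N$ random classifiers appear in PAC-Bayesian learning [LLMT10], and [Liu26] characterizes the sharp bounds on $L_N$ given two moments of $w$. With more classes, $L_N$ also depends on the distribution $r$, whose dimension is unbounded. The idea that randomized prediction improves worst-case and surrogate bounds appears in [BF15, vdH20, SBTO24], where the predictor has the full score vector. Here it has only $N$ sampled labels.

## 3 The Best Size of a Majority Vote

**Definition 1 (Vote constant).** The *vote constant* $C_N\in[0,\infty]$ is the smallest constant such that
$$L_N\le C_N(2\bar L-\bar D)$$
for every number of classes, every data distribution and every ensemble.

Two examples bound $C_N$ from below. The first penalizes large votes, and the second penalizes small ones.

**Example 1 (Concentrated errors).** Let $K=2$ and let $w>1/2$ be constant, so that $2\bar L-\bar D=2w^2$. The classical jury identities give
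$$L_{2k}=L_{2k-1},\qquad L_{2k+1}-L_{2k-1}=\binom{2k-1}{k}w^k(1-w)^k(2w-1)>0.$$
At $w=0.6$ we have $L_9=0.73343\ldots$, so $C_N\ge L_9/0.72>1.018$ for every $N\ge9$. Since $L_N\to1$, letting $w\downarrow1/2$ also gives $\liminf_N C_N\ge2$.

**Example 2 (Scattered errors).** Let $X=Y$ be uniform on $\mathbb Z_K$, and let $h(x)=x+\xi$. The shift $\xi$ is zero with probability $1-w$ and is otherwise uniform on the nonzero residues. As $K\to\infty$, the wrong votes become pairwise distinct, so
$$L_N\to w^N+(N-1)(1-w)w^{N-1},\qquad 2\bar L-\bar D\to w^2.$$
Hence $C_N\ge\kappa_N$, where
$$\kappa_N:=\sup_{0<w<1}w^{N-3}\big(N-1-(N-2)w\big).\tag{3}$$
We have $\kappa_1=\kappa_2=\infty$ and $\kappa_3=2$. For $N\ge4$, the maximum is attained at $w=1-(N-2)^{-2}$, and
$$\kappa_N=\frac{N-1}{N-2}\Big(1-\frac1{(N-2)^2}\Big)^{N-3}=1+\frac{1+o(1)}{2N^2}.$$

| $N$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
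| $\kappa_N$ | 1.125 | 1.0534… | 1.0299… | 1.0192… | 1.0133… |

Together, the examples show that $C_N>1.018$ for every $N\ne8$. Our main result says that at $N=8$ no ensemble is worse than Example 2.

**Theorem 1 (Eight classifiers).** *For every ensemble of $K$-class classifiers,*
$$L_8\le\frac{7^6\,5^5}{6^{11}}\,(2\bar L-\bar D),\qquad L_5\le\frac{256}{243}\,(2\bar L-\bar D).$$
*Thus $C_8=\kappa_8=1.01338\ldots$ and $C_5=\kappa_5$. The size $N=8$ is the unique minimizer of $C_N$.*

The two inequalities are proved in Appendix A. The proof classifies the wrong votes by their pattern of agreement, which removes the dependence on $K$. It then uses an explicit sum of squares to reduce the claim to finitely many inequalities in one variable.

**Corollary 1.** *Every ensemble contains eight classifiers, with repetition allowed, whose majority vote has error rate at most $\kappa_8(2\bar L-\bar D)$. Moreover, $L_8\le\bar L$ whenever $\bar D\ge1.0133\,\bar L$.*

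*Proof.* Some draw is at least as good as the average. The second claim follows from $\kappa_8(2-1.0133)<1$. ∎

The ratio $\bar D/\bar L$ was proposed in [TKY+23] as an indicator of when ensembling helps. Corollary 1 makes it a sufficient condition without assuming competence. Example 1, with $w$ just above $1/2$, shows that no threshold below $1$ suffices.

**Remark.** The optimality of eight concerns guarantees that hold for all $K$. If only $K=2$ is allowed, five classifiers give the constant $1.0050\ldots$, while eight give $1.0065\ldots$.

## 4 Optimal Aggregation Rules

An *aggregation rule* is a possibly randomized map from the votes $(h_1(x),\dots,h_N(x))$ to a label. Let $C_N^*$ be the infimum of the constants $C$ such that, for every $K$, some rule has expected error at most $C(2\bar L-\bar D)$ for all $\mathcal D$ and $\rho$. Clearly $C_N^*\le C_N$.

The *pair rule* chooses uniformly among the pairs of classifiers that agree at $x$ and returns their label. If no pair agrees, it returns $h_1(x)$. Related rules, which follow the first repeated label, are studied in distributed consensus [DGGN26].

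**Theorem 2 (Pair rule).** *For $N\ge2$, the pair rule has expected error at most*
$$1-\frac{N(N-1)(1-\bar L)^2}{2+4(N-2)(1-\bar L)+(N-2)(N-3)(1-\bar D)}.$$
*As $N\to\infty$, this bound tends to*
$$1-\frac{(1-\bar L)^2}{1-\bar D}=2\bar L-\bar D-\frac{(\bar D-\bar L)^2}{1-\bar D}.$$
*Conversely, let $0<A^2\le G\le A\le1$. There are problems with $K\to\infty$ and $(1-\bar L,1-\bar D)\to(A,G)$ on which every rule, with any number of votes, has error at least $1-A^2/G-1/K$.*

The proof is in Appendix B.1. Every ensemble satisfies $(1-\bar L)^2\le1-\bar D$, so the converse covers the whole range $\bar D\ge\bar L$ with $\bar L<1$.

To obtain the exact constant at finite $N$, we modify the pair rule. Put $m=\lfloor N^{0.95}\rfloor$ and $n=N-2m$, where $N$ is large.

1. Inspect the disjoint pairs of votes $(1,2),\dots,(2m-1,2m)$. If one agrees, return the label of the first such pair.
2. Otherwise, if two of the last $n$ votes agree, apply the pair rule to those $n$ votes.
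3. Otherwise, return the majority vote of all $N$ classifiers.

**Theorem 3 (Inverse-square law).** *For every $N$, we have $C_N^*\ge\kappa_N$. The majority vote attains this bound for $N=5$ and $N=8$, and the three-step rule attains it for all sufficiently large $N$. In particular, for all large $N$,*
$$C_N^*=\frac{N-1}{N-2}\Big(1-\frac1{(N-2)^2}\Big)^{N-3}.$$

The proof is in Appendix B.2. Since $\kappa_N>1$, no rule with any number of classifiers improves on the constant of the eight-member vote by more than $1.4\%$.

## 5 Discussion and Conclusion

The factor of two in bounds of the form (2) comes from letting the vote grow. Stopping at eight classifiers removes nearly all of it, with no assumption on competence, polarization or entropy.

These are worst-case statements about expected error. A particular ensemble may keep improving beyond eight members, and extrapolation methods such as that of [KHTM24] address that question.

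Two points remain open. We have not determined $C_6$ and $C_7$, for which the lower bounds sufficed. We also have no explicit threshold for "sufficiently large" in Theorem 3. It is natural to ask whether $C_N^*=\kappa_N$ for every $N\ge5$.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to patterns of agreement

By (1), it suffices to bound the error probability at each data point by $\kappa_Nw^2(1+\sigma)$. This is trivial if $w=0$. Otherwise, put $z=(1-w)/w\ge0$.

Let $\ell_k$ be the probability that $k$ correct votes lose against $N-k$ independent draws from $r$, with ties broken uniformly. The error probability is $w^NF(z)$, where $F(z)=\sum_k\binom Nk\ell_kz^k$. Since $w=1/(1+z)$, we must show that
$$F(z)\le\kappa_N(1+\sigma)(1+z)^{N-2}\qquad(z\ge0).\tag{4}$$

Independent draws from $r$ partition their indices into blocks of equal labels. Let $\pi_\lambda$ be the probability of one *specified* set partition with block sizes $\lambda$, and let $n_\lambda$ be the number of such partitions. For example, $\pi_{31}=\sum_{i\ne j}r_i^3r_j$ and $n_{31}=4$.

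Suppose the first few draws form a specified partition of type $\tau$. Let $x_1,x_2,\dots$ be the $r$-probabilities of the labels of its blocks, listed in the order of the parts of $\tau$, and put $Z=1-\sum_ix_i$. Write $\mathbb E[\,\cdot\,;\tau]$ for expectation restricted to this event. Making two more draws gives
$$\mathbb E[x_ix_j;\tau]=\pi_{\tau+e_i+e_j},\qquad \mathbb E[x_iZ;\tau]=\pi_{(\tau+e_i,1)},\qquad \mathbb E[Z^2;\tau]=\pi_{(\tau,2)}+\pi_{(\tau,1,1)},\tag{5}$$
where adding $e_i$ increases the $i$th part by one.

The square of any linear form in $x_1,x_2,\dots,Z$ therefore gives a linear inequality among the $\pi_\lambda$. This is the Cauchy–Schwarz method of flag algebras [Raz07], applied to partitions.

### A.2 Five classifiers

Condition on the partition formed by four draws. Given its type, the three wrong votes that define $\ell_2$ may be taken as a uniformly random subset of the four. Likewise, $\sigma$ is the expected fraction of agreeing pairs. This gives $1+\sigma=\sum M_\lambda\pi_\lambda$ and $F=\sum F_\lambda\pi_\lambda$, with the following coefficients.

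| $\lambda$ | 4 | 31 | 22 | 211 | 1111 |
|---|---|---|---|---|---|
| $M_\lambda$ | 2 | 6 | 4 | 7 | 1 |
| $F_\lambda$ | $1+5z+10z^2$ | $4+20z+25z^2$ | $3+15z+15z^2$ | $6+30z+15z^2$ | $1+4z$ |

Let $b=1.6z-0.2$. Applying (5) to $(0.3(x_1+x_2)-bZ)^2$ with $\tau=11$ gives
$$0.18(\pi_{31}+\pi_{22})+(b^2-1.2b)\pi_{211}+b^2\pi_{1111}\ge0.$$
Subtract this expression from $\kappa_5(1+\sigma)(1+z)^3-F$, and write the result as $\sum R_\lambda\pi_\lambda$. Then
$$R_{1111}=(z-\tfrac18)^2\big(\kappa_5(z+\tfrac{13}4)-2.56\big)\ge0.$$
Since $\kappa_5>1.05$, we also have
$$\begin{aligned}
R_4&\ge1.1+1.3z-3.7z^2+2.1z^3,\\
R_{31}&\ge2.12-1.1z-6.1z^2+6.3z^3,\\
R_{31}+R_{22}&\ge3.14-3.5z-8.5z^2+10.5z^3,\\
R_{211}&\ge1.07-5.39z+4.49z^2+7.35z^3.
\end{aligned}$$
Solving for the critical points shows that the minima of these cubics on $z\ge0$ exceed $0.79$, $0.51$, $0.12$ and $0.04$, respectively. Finally,
$$\pi_{31}-\pi_{22}=\sum_{i<j}r_ir_j(r_i-r_j)^2\ge0,$$
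so $R_{31}\pi_{31}+R_{22}\pi_{22}\ge(R_{31}+R_{22})\pi_{22}\ge0$. This proves (4) for $N=5$. ∎

### A.3 Eight classifiers

**Step 1: expansion.** Here $\ell_0=1$ and $\ell_k=0$ for $k\ge5$. A single correct vote can win only when the seven wrong votes are distinct, so $\ell_1=1-\pi_{1^7}/8$. For $k=2,3,4$, condition on the partition formed by six draws, and delete $k-2$ of them at random. This gives
$$1+\sigma=\sum_\lambda M_\lambda\pi_\lambda,\qquad F=-z\pi_{1^7}+\sum_\lambda F_\lambda\pi_\lambda,\tag{6}$$
where $F_\lambda=n_\lambda(1+8z)+f_2z^2+f_3z^3+f_4z^4$. The coefficients are listed in Table 1, whose last column is defined in Step 2.

For example, type $42$ has $7$ agreeing pairs out of $15$, so $M_{42}=15(1+7/15)=22$. Deleting one draw leaves type $41$ with probability $1/3$ and type $32$ otherwise. Three correct votes therefore lose with probability $\frac13+\frac23\cdot\frac12=\frac23$, and $f_3=15\binom83\cdot\frac23=560$.

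**Table 1.**

| $\lambda$ | $n_\lambda$ | $M_\lambda$ | $f_2$ | $f_3$ | $f_4$ | $H_\lambda$ |
|---|---|---|---|---|---|---|
| 6 | 1 | 2 | 28 | 56 | 35 | $a_1^2$ |
| 51 | 6 | 10 | 168 | 336 | 70 | $a_2^2-2a_1b_1$ |
| 42 | 15 | 22 | 420 | 560 | 35 | $b_1^2-2a_2c_2+2a_3^2$ |
| 411 | 15 | 21 | 420 | 560 | 35 | $b_1^2-2a_2b_2+a_4^2$ |
| 33 | 10 | 14 | 280 | 280 | 0 | $c_2^2+2a_3^2$ |
| 321 | 60 | 76 | 1680 | 840 | 0 | $b_2^2+2b_2c_2-4a_3b_3$ |
| 3111 | 20 | 24 | 560 | 280 | 0 | $b_2^2-2a_4b_4+4a_5^2$ |
| 222 | 15 | 18 | 315 | 0 | 0 | $b_3^2$ |
| 2211 | 45 | 51 | 840 | 0 | 0 | $b_3^2+b_4^2+12a_5^2$ |
| 21111 | 15 | 16 | 210 | 0 | 0 | $b_4^2-8a_5b_5+b_5^2+6zt^2$ |
| $1^6$ | 1 | 1 | 0 | 0 | 0 | $b_5^2+\frac65z(1-t)^2-z$ |

**Step 2: six squares.** We apply (5) to the squares of the following five forms. All decimal coefficients are exact.

| $\tau$ | Linear form | Coefficients |
|---|---|---|
| 4 | $a_1x_1-b_1Z$ | $a_1=0.8+3.2z-4.2z^2,\quad b_1=-4.5z+20z^2$ |
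| 31 | $a_2x_1-c_2x_2-b_2Z$ | $a_2=2+z-1.75z^2,\quad c_2=-1.35-2z+18z^2,\quad b_2=-2z+26z^2$ |
| 22 | $a_3(x_1+x_2)-b_3Z$ | $a_3=0.8,\quad b_3=-1+6z+20z^2$ |
| 211 | $a_4x_1-b_4Z$ | $a_4=2.2,\quad b_4=-0.6+4.5z+21.5z^2$ |
| 1111 | $a_5\sum_ix_i-b_5Z$ | $a_5=0.6-2.5z+3z^2,\quad b_5=4.025(z-\frac1{35})$ |

The sixth square is the one behind the Moon–Moser inequality [MM62]. Let $t=1.1-3.5z$. We have
$$\pi_{1^5}=\pi_{1^6}+5\pi_{21111},\qquad \mathbb E[Z;1^5]=\pi_{1^6},\qquad \mathbb E[Z^2;1^5]=\tfrac56\pi_{1^7}+\tfrac16\pi_{1^6}.$$
The last identity follows from (5) and $\pi_{1^6}=\pi_{1^7}+6\pi_{211111}$. Hence
$$\tfrac65z\,\mathbb E[(Z-t)^2;1^5]=z\pi_{1^7}+z\big(\tfrac65(1-t)^2-1\big)\pi_{1^6}+6zt^2\pi_{21111}.$$
Adding the six nonnegative expressions gives
$$z\pi_{1^7}+\sum_\lambda H_\lambda\pi_\lambda\ge0,$$
with $H_\lambda$ as in Table 1. In view of (6), it now suffices to prove, for each of the eleven types, that
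$$\kappa_8M_\lambda(1+z)^6-F_\lambda-H_\lambda\ge0\qquad(z\ge0).\tag{7}$$

**Step 3: the type $1^6$.** Since $\kappa_8=\frac76(\frac{35}{36})^5$, the line $1+7z$ is tangent to $\kappa_8(1+z)^6$ at $z=1/35$. Explicitly,
$$\kappa_8(1+z)^6-1-7z=(z-\tfrac1{35})^2\,Q(z),\qquad Q(z)=\kappa_8\sum_{j=0}^4(j+1)\big(\tfrac{36}{35}\big)^j(1+z)^{4-j}.$$
The polynomial $Q$ has positive coefficients, and its first two give $Q(z)\ge16.39+21.1z$. The left side of (7) equals
$$(z-\tfrac1{35})^2\big(Q(z)-16.200625-14.7z\big),$$
which is nonnegative.

**Step 4: the other ten types.** Coefficient by coefficient,
$$\kappa_8(1+z)^6\ge S(z):=1.013+6.08z+15.2z^2+20.26z^3+15.2z^4+6.08z^5+1.013z^6.$$
Put $R_\lambda=M_\lambda S-F_\lambda-H_\lambda$. Table 2 lists its exact coefficients.

**Table 2.**

| $\lambda$ | $1$ | $z$ | $z^2$ | $z^3$ | $z^4$ | $z^5$ | $z^6$ |
|---|---|---|---|---|---|---|---|
| 6 | 0.386 | −0.96 | −1.12 | 11.4 | −22.24 | 12.16 | 2.026 |
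| 51 | 0.13 | 1.6 | −6.8 | 35.9 | −89.0625 | 60.8 | 10.13 |
| 42 | 0.606 | 3.06 | −33.125 | 108.72 | −163.6 | 133.76 | 22.286 |
| 411 | 1.433 | −0.32 | −21.05 | 104.46 | −206.8 | 127.68 | 21.273 |
| 33 | 1.0795 | −0.28 | −22.6 | 75.64 | −111.2 | 85.12 | 14.182 |
| 321 | 13.788 | −4.12 | −402.6 | 979.76 | −456.8 | 462.08 | 76.988 |
| 3111 | 0.232 | 17.72 | −144 | 370.24 | −347.2 | 145.92 | 24.312 |
| 222 | 2.234 | 1.44 | −37.4 | 124.68 | −126.4 | 109.44 | 18.234 |
| 2211 | 0.983 | 3.48 | −173.45 | 779.76 | −195.05 | 310.08 | 51.663 |
| 21111 | 0.282775 | −2.03425 | −14.510625 | 153.76 | −219.05 | 97.28 | 16.208 |

Divide each polynomial by $(z-z_0)^2$, with $z_0$ as in Table 3:
$$R_\lambda=(z-z_0)^2\big(q_0+q_1z+q_2z^2+q_3z^3+1.013M_\lambda z^4\big)+\alpha+\beta z.$$

**Table 3.** The values of $z_0$ are exact. All other entries are rounded toward $-\infty$.

| $\lambda$ | $z_0$ | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $\alpha$ | $\beta$ |
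|---|---|---|---|---|---|---|---|
| 6 | 0.668 | 0.85 | 0.38 | −3.29 | 14.86 | 0.004 | 0.010 |
| 51 | 0.617 | 0.24 | 4.95 | −2.47 | 73.30 | 0.034 | 0.022 |
| 42 | 0.28 | 1.70 | 50.52 | −83.46 | 146.24 | 0.471 | 0.056 |
| 411 | 0.59 | 4.03 | 11.24 | −33.93 | 152.78 | 0.029 | 0.521 |
| 33 | 0.38 | 6.87 | 31.11 | −40.37 | 95.89 | 0.086 | 0.452 |
| 321 | 0.314 | 138.53 | 839.10 | −143.85 | 510.42 | 0.128 | 0.149 |
| 3111 | 0.3 | 1.14 | 203.94 | −253.09 | 160.50 | 0.129 | 0.051 |
| 222 | 0.25 | 8.43 | 83.13 | −68.27 | 118.55 | 1.706 | 0.461 |
| 2211 | 0.144 | 42.80 | 743.49 | −102.54 | 324.95 | 0.095 | 0.389 |
| 21111 | 0.13 | 15.23 | 101.88 | −192.94 | 101.49 | 0.025 | 0.206 |

In every row, $q_2$ is the only negative entry, and $q_2^2<4q_1q_3$. Thus $q_1+q_2z+q_3z^2>0$, and so $R_\lambda>0$ on $z\ge0$. This proves (7), and hence (4) for $N=8$. Examples 1 and 2 give the remaining assertions of Theorem 1. ∎

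## Appendix B. Proofs for general rules

Fix a data point, and write $a=p_y$ and $s=\|p\|_2^2$. Let $T_n$ be the number of agreeing pairs among $n$ independent votes, and let $V_{n,j}$ be the number of those votes equal to $j$. Define
$$\nu=\binom n2,\qquad \mu=\nu s,\qquad \theta=\mathbb P(T_n=0),$$
$$\phi_j=\mathbb E\frac1{1+T_{n-2}+2V_{n-2,j}},\qquad \phi_0=\mathbb E\frac1{1+T_{n-2}}.$$
By symmetry among the pairs, the pair rule on $n$ votes selects a pair with label $j$ with probability $\nu p_j^2\phi_j$. Therefore
$$\sum_{j\in[K]}\nu p_j^2\phi_j=1-\theta.\tag{8}$$
Jensen's inequality gives
$$\nu a^2\phi_y\ge\frac{\nu a^2}{1+2(n-2)a+\binom{n-2}2s}.\tag{9}$$

### B.1 Proof of Theorem 2

Take $n=N$ in (9) and average over the data. Here $\mathbb Ea=1-\bar L$ and $\mathbb Es=1-\bar D$. The upper bound follows from the Cauchy–Schwarz inequality $\mathbb E[a^2/U]\ge(\mathbb Ea)^2/\mathbb EU$, where $U$ is the denominator in (9).

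For the converse, use Example 2 with $1-w=G/A$ on a fraction $A^2/G$ of the data, and with $1-w=1/K$ on the rest. Then $(1-\bar L,1-\bar D)\to(A,G)$ as $K\to\infty$. On the second part, the votes are independent of the uniform label. Every rule therefore has accuracy at most $A^2/G+1/K$. ∎

### B.2 Proof of Theorem 3

We first estimate how $\phi_j$ depends on $p_j$.

**Lemma 1.** *As $\mu\to\infty$, uniformly in $p$ and $j$,*
$$\theta=O(\mu^{-5/2}),\qquad \phi_0-\phi_j=2np_j\mu^{-2}\big(1+O(\mu^{-1/6})\big).$$

*Proof.* Write $T=T_{n-3}$ and $V=V_{n-3,j}$. Note that $\mathbb ET=\mu(1+O(1/n))$, that $1/n\le\mu^{-1/2}$, and that $np_j\le n\sqrt s=O(\sqrt\mu)$. Disjoint pairs of votes are independent, so
$$\operatorname{Var}T\le\mu+n^3\sum_ip_i^3=O(\mu^{3/2}).$$
By Chebyshev's inequality, $\mathbb P\big(T<(1-\mu^{-1/6})\mathbb ET\big)=O(\mu^{-1/6})$.

Next, split the votes into five nearly equal groups. Each has about $\mu/25$ agreeing pairs on average. The same variance bound shows that it has fewer than $\mu/100$ with probability $O(\mu^{-1/2})$. The groups are independent, so $\mathbb P(T<\mu/100)=O(\mu^{-5/2})$. This bounds $\theta$, and the two tail estimates together give
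$$\mathbb E(1+T)^{-2}\le\mu^{-2}\big(1+O(\mu^{-1/6})\big).$$

Finally, conditioning one of the $n-2$ votes to equal $j$ yields
$$\phi_0-\phi_j=2(n-2)p_j\,\mathbb E\frac1{(1+T+V)(3+T+3V)}.$$
The expectation is at most $\mathbb E(1+T)^{-2}$. By Jensen's inequality, it is at least $(3+\mu+3np_j)^{-2}=\mu^{-2}(1-O(\mu^{-1/2}))$. ∎

*Proof of Theorem 3.* In Example 2 with $1-w>1/K$, the posterior probability of a label increases with its number of votes. The majority vote is therefore the best rule for that example, and $C_N^*\ge\kappa_N$. Theorem 1 gives equality for $N=5$ and $N=8$.

Let $q$ be the probability that the three-step rule returns $y$, and put $B=1-2a+s=w^2(1+\sigma)$. By (1), it remains to show that $1-q\le\kappa_NB$ for all large $N$, uniformly in $K$, $p$ and $y$. Suppose this fails along a sequence with $N\to\infty$, so that
$$\delta:=2a-s-q>(\kappa_N-1)B.\tag{10}$$
We pass to subsequences as needed.

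The first step finds no agreeing pair with probability $\gamma=(1-s)^m$. Given that it finds one, it returns $y$ with probability $a^2/s\ge2a-s$. Let $u$ be the probability that all $N$ votes are distinct and the first equals $y$. On that event, the third step returns $y$. Thus $q\ge(1-\gamma)(2a-s)+\gamma\nu a^2\phi_y+u$, and
$$0<\delta\le\gamma\Delta,\qquad\text{where }\Delta:=2a-s-\nu a^2\phi_y-u\le1.\tag{11}$$

**Case 1: $s\ge N^{-0.9}$.** Since $(1-s)^2\le4w^2\le4B$, we have $\delta\le\gamma\le4Be^{-(m-2)s}$. The exponential is $o(N^{-2})$, which contradicts (10).

In the remaining cases $s<N^{-0.9}$. Then $a\le\sqrt s\to0$ and $B\to1$, so (10) and (11) imply
$$\liminf N^2\Delta\ge\tfrac12.\tag{12}$$

**Case 2: $\mu\to\infty$.** By (9), $\nu a^2\phi_y\ge(1-o(1))a^2/s$. Since $\Delta>0$, it follows that $a\le3s$ eventually. Combining (8), Lemma 1 and the inequality $\sum_jp_j^3\ge s^2$ gives
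$$\phi_0\ge\frac{1-\theta}{\mu}+\frac{2ns}{\mu^2}\big(1-O(\mu^{-1/6})\big).$$
Applying Lemma 1 again, with $j=y$, we obtain
$$\nu a^2\phi_y\ge(1-\theta)\frac{a^2}s-O\Big(\frac{|a-s|+s\mu^{-1/6}}n\Big).$$
Consequently,
$$\Delta\le-\frac{(a-s)^2}s+9s\theta+O\Big(\frac{|a-s|+s\mu^{-1/6}}n\Big)\le O\big(s\theta+sn^{-2}+s^{5/6}n^{-4/3}\big),$$
where the last step maximizes over $|a-s|$. Since $\mu\theta\to0$ and $s<N^{-0.9}$, this is $o(N^{-2})$, contradicting (12).

**Case 3: $\mu$ is bounded.** If $N^2a\to\infty$, then (9) gives $\nu a\phi_y\to\infty$, and hence $\Delta<0$. So we may assume that $N^2a\to x<\infty$. We may also assume that $\mu$, $\theta$ and $\phi_0$ converge, and we use the same letters for their limits.

Because $na\to0$, we have $\phi_y\to\phi_0$. A union bound gives $u\ge a(\theta-o(1))$, since $Na+2mNs\to0$. Moreover, $\phi_0\ge\theta$ by definition, $\mu\phi_0\ge1-\theta$ by (8), and $\phi_0\ge1/(1+\mu)>0$ by Jensen's inequality. Thus (12) yields
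$$\frac12\le(2-\theta)x-\frac{\phi_0x^2}2-2\mu\le\frac{(2-\theta)^2-4\mu\phi_0}{2\phi_0}\le\frac{\theta^2}{2\phi_0}\le\frac\theta2.$$
This forces $\theta=\phi_0=1$, and then $x=1$.

It remains to compare directly with Example 2. Let $E$ be the event that $y$ receives at least two votes, or receives only the first vote, and put $f=\mathbb P(E)$. By (3),
$$1-f=w^N+(N-1)(1-w)w^{N-1}\le\kappa_Nw^2.$$
On $E$, the rule returns $y$ whenever the wrong votes are distinct. Given the positions of the correct votes, this fails with probability at most $\binom N2\sigma$. Hence
$$1-q\le\kappa_Nw^2+\binom N2f\sigma.$$
Since $f\le a+\binom N2a^2$ and $N^2a\to1$, we have $\binom N2f\le\frac34+o(1)$, whereas $\kappa_Nw^2\to1$. Therefore $1-q\le\kappa_Nw^2(1+\sigma)=\kappa_NB$ for large $N$, contradicting (10). ∎
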